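# The Power of a Third Basis: Tight copy–query tradeoffs for robust certification of nearly all quantum states

Claude

*Autonomous unpublished manuscript*

## Abstract

A certification test has *robustness* τ if it distinguishes infidelity at most τε from infidelity at least ε. Coladangelo, Li, Slote and Wu achieve robustness 1/2 − o(1) for Haar-typical n-qubit targets, using amplitude queries in two bases. We determine the cost, in copies and classical queries, of doing better.

Their constant is optimal. With two bases, every fixed robustness above 1/2 costs $2^{\Theta(\sqrt n)}$, and a test with polynomially many copies needs $2^{\Omega(n/\log n)}$ queries. With queries in all three Pauli bases there are *two* thresholds. The cost is polynomial up to robustness 2/3, is $2^{\Theta((n\log n)^{1/3})}$ strictly between 2/3 and 3/4, and is $2^{\Theta(\sqrt n)}$ above 3/4.

These statements follow from tight tradeoffs between copies and queries. All concern Haar-typical pure targets. The lower bounds allow adaptive single-qubit measurements and one $O(\log n)$-qubit measurement per copy. The matching tests use nonadaptive single-qubit Pauli measurements.

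## 1 Introduction

In *state certification* we receive copies of a lab state ρ and must decide whether its infidelity $1-\langle\psi|\rho|\psi\rangle$ with an n-qubit target ψ is at most τε or at least ε. A typical target is too large to write down, so the test accesses it through an oracle for its amplitudes.

Huang, Preskill and Soleimanifar [HPS25] certify almost all targets with single-qubit measurements and standard-basis amplitudes, at a robustness τ that vanishes with n. Coladangelo, Li, Slote and Wu [CLSW26] reach τ = 1/2 − o(1) by adding Hadamard-basis amplitudes and one $O(\log n)$-qubit measurement. Constant robustness was later obtained without the joint measurement [CLS26, DLH+26].

**The price of robustness.** Cao and Bai [CB26] showed that every fixed τ < 1 is attainable with single-qubit measurements on polynomially many copies. Their test, however, has unrestricted access to the target's description. The test of [CLSW26] reads only polynomially many amplitudes. This leaves the following question.

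> *How robust can a test be when we count both its copies and its amplitude queries, and what is each additional basis worth?*

### 1.1 Main results

An *(m,T,q)-test* uses T copies and q classical amplitude queries in the first m of the bases Z, X, Y. It makes adaptive single-qubit measurements, and on each copy it may also make one joint measurement on at most log T qubits (Definition 1). The oracles of [HPS25] and [CLSW26] are the cases m = 1 and m = 2.

Fix $\varepsilon\in[1/n,1-1/n]$. A test is *τ-robust for ψ* if it answers correctly with probability at least 2/3 on every ρ satisfying the promise. Let $\tau_m(T,q)$ be the supremum of the τ for which some (m,T,q)-test is τ-robust for at least half of all targets, in Haar measure.

Throughout, n is sufficiently large, logarithms are binary, and constants do not depend on ε. In the next two theorems C is a large absolute constant.

**Theorem 1 (One and two bases).** *For $m\in\{1,2\}$ and $n^C\le T\le q\le2^n$,*
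$$\tau_m(T,q)=1-\frac1m+\Theta\!\left(\min\left\{1,\frac{\log T\,\log q}{n}\right\}\right).$$

Thus the factor of two lost in [CLSW26] is forced by the access model. A third basis changes the shape of the answer.

**Theorem 2 (Three bases).** *Let $n^C\le T\le q\le2^{n^{0.99}}$ and $u=\dfrac{\log^2T\,\log q}{n\log n}$. Then*
$$\tau_3(T,q)=\frac23+\Theta(\min\{1,u\}),$$
*and*
$$\frac34-O(1/u)-o(1)\le\tau_3(T,q)\le\frac34+O\!\left(\frac{\log T\,\log q}{n}\right).$$

So robustness rises from 2/3 to 3/4 and then stalls over a long range of budgets. Past the last threshold, one basis is enough.

**Theorem 3.** *For each ζ > 0 there is $C_\zeta$ such that $\tau_1(T,q)\ge1-\zeta$ whenever $n^{C_\zeta}\le T\le q\le2^n$ and $\log T\log q\ge C_\zeta n$.*

Taking T = q gives the following.

**Corollary 1.** *For fixed τ ∈ (0,1), the least cost T + q of robustness τ is:*

| Oracle bases | τ ≤ 1/2 | 1/2 < τ ≤ 2/3 | 2/3 < τ < 3/4 | τ > 3/4 |
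|---|---|---|---|---|
| Z, X | poly(n) | $2^{\Theta(\sqrt n)}$ | $2^{\Theta(\sqrt n)}$ | $2^{\Theta(\sqrt n)}$ |
| Z, X, Y | poly(n) | poly(n) | $2^{\Theta((n\log n)^{1/3})}$ | $2^{\Theta(\sqrt n)}$ |

If instead T is a sufficiently large polynomial, each fixed τ ∈ (1/2,1) takes $2^{\Theta(n/\log n)}$ queries in two bases.

The fraction "half" is immaterial. Our impossibility proofs show failure on all but an $O(1/n)$ fraction of targets. Our tests succeed on all but an $O(2^{-n})$ fraction.

### 1.2 Our state certification tests

We measure most qubits in an oracle basis, switch a small random fraction to another basis, and compare the leftover state with its ideal value. Combining several switching rates damps the contribution of high-weight Pauli errors. With three oracles, we also enumerate low-weight errors and give some of them a negative score. This last step carries the test from 2/3 to 3/4.

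### 1.3 Proof ideas

**Two scales.** A test with a Z oracle can recognize about $\log T/\log n$ errors of type X or Y by enumerating their positions. It can sense errors of type Z only at a resolution of about $n/(\log T\log q)$.

Suppose the first scale is much smaller than the second. An error of one type and of intermediate weight then looks like no error in its own basis, and like white noise in the others. Choosing the type at random imitates fidelity 1/m, which limits robustness to $1-1/m$.

Once the scales overlap, each oracle reveals the joint distribution of two of the three error counts. But pairwise marginals cannot distinguish an even number of error types from an odd number. This limits robustness to $1-2^{1-m}$. The two limits agree for m ≤ 2 and separate at m = 3.

**Adaptive tests.** We classify the measurement outcomes on a copy as *heavy*, meaning noticeably overlapping an oracle basis vector, or *light*. Polynomial extrapolation hides the noise from heavy outcomes. Light outcomes are uninformative whatever the test does with its queries and its other copies.

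### 1.4 Discussion and future work

We do not determine the three-basis cost at exactly τ = 3/4. Our bounds on the first three-basis transition also leave a gap when $\log q=n^{1-o(1)}$. The lower bounds do not cover quantum queries or entangled measurements across copies. It would be interesting to know whether larger families of oracle bases produce further thresholds.

### 1.5 Access model

For B ∈ {Z,X,Y}, *basis B* consists of the n-fold tensor products of fixed eigenvectors of B.

**Definition 1.** An (m,T,q)-test is a randomized classical algorithm, with unlimited computation, that holds T copies of ρ. It may interleave the following operations adaptively, moving freely between copies.

- **Query.** Name a vector e in one of the first m bases and receive $\langle e|\psi\rangle$ exactly. At most q queries are allowed.
- **Measure.** Apply a finite POVM to unmeasured qubits of one copy, consuming them. On each copy, one measurement may involve up to log T qubits. All others involve one qubit.

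Since a test need not use all its copies, polynomial T accommodates any $O(\log n)$-qubit joint measurement.

### 1.6 Additional related work

The closest work is [CB26]. For fully known Haar-typical targets and product measurements without feedback within a copy, it determines the copy complexity as a power of n. It uses polynomial envelopes for its tests and dual moment matching for its lower bounds. Our proofs share that outline, but the obstruction here comes from queries. At τ = 0.7, for example, their copy complexity is Θ(n), whereas both of our costs are superpolynomial.

Phase flips appear in [CLSW26, Appendix A] as hard instances for the particular test of [HPS25]. Our estimator builds on the conditional comparisons of those two papers and on classical shadows [HKP20]. Gupta, He and O'Donnell [GHO25] certify all pure targets, with a stronger oracle and vanishing robustness.

Our extrapolation comes from approximate inclusion–exclusion and the approximate degree of OR [LN90, NS94]. The square interpolation nodes follow Špalek [Š08]. Lemma 2 adapts the net argument of [GFE09].

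## 2 Limits on robustness

Write $N=2^n$, $K=\log T$ and $D=\log q$. The upper bounds on $\tau_m$ in Theorems 1 and 2 follow from the trivial bound $\tau_m\le1$ and the next result.

**Theorem 4.** *Let $n\le T\le q$.*

*(a) For m ∈ {1,2,3}, $\ \tau_m(T,q)\le1-2^{1-m}+O(KD/n)$.*

*(b) If $D\le n/2$, then $\tau_3(T,q)\le\dfrac23+O\!\left(\dfrac{K^2D}{n\log(n/D)}\right)$.*

In case (a), set w = 1. In case (b), let w be the least odd integer that is at least $16K/\log(n/D)$. Both error terms are then Θ(δ), where
$$\delta=wKD/n.$$
We may assume that δ is below a small absolute constant, since otherwise the theorem is trivial. In particular D/n is small, $q^{10}\le N$, and $w\le D$.

We use the standard Haar moment formula
$$\mathbf E\prod_{i=1}^k\langle\psi|A_i|\psi\rangle=\frac{\sum_{\pi\in S_k}\prod_{\text{cycles }c\text{ of }\pi}\operatorname{tr}\prod_{i\in c}A_i}{N(N+1)\cdots(N+k-1)}.\tag{1}$$

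### 2.1 The hard states

Identify a real signed measure ν on Pauli strings with the map $A\mapsto\sum_P\nu_PPAP$, and let $\|\nu\|=\sum_P|\nu_P|$. These maps are self-adjoint and commute, and the norm is submultiplicative. Let $\mathcal D$ be the completely depolarizing channel, and let
$$\Lambda_B(A)=\frac1n\sum_{i=1}^nB_iAB_i$$
apply the error B to a random qubit.

**Lemma 1.** *For integers $J\ge1$ and $\ell\ge2w$, there is a signed measure μ on $\{w,\ell,4\ell,\ldots,J^2\ell\}$ with $\sum_t\mu(t)p(t)=p(0)$ for every polynomial p of degree at most J. Its $\ell_1$ distance from the point mass at w is at most $14w/\ell$.*

*Proof.* Take the Lagrange interpolation weights. For $1\le i\le J$,
$$|\mu(\ell i^2)|=\frac{w}{\ell i^2-w}\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{w}{\ell i^2-w}\cdot\frac{2(J!)^2}{(J-i)!(J+i)!}\le\frac{4w}{\ell i^2}.$$
These sum to at most $7w/\ell$. Since μ has total mass one, also $|\mu(w)-1|\le7w/\ell$. ∎

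Take $J=\lceil1104K\rceil$ and $\ell=\lfloor nK/(2DJ^2)\rfloor=\Theta(w/\delta)$. Define
$$\mathcal S_B=\sum_t\mu(t)\Lambda_B^t.$$
This map has total mass one, uses only $w\le t\le nK/(2D)$, and satisfies $\|\mathcal S_B-\Lambda_B^w\|=O(\delta)$. Set
$$\nu=\begin{cases}\displaystyle\prod_{\text{oracle bases }B}(\mathrm{id}-\mathcal S_B)&\text{in case (a)},\\[2mm] \mathrm{id}+2\mathcal D-\mathcal S_X-\mathcal S_Y-\mathcal S_Z&\text{in case (b)}.\end{cases}$$

In both cases ν has total mass zero and $\nu_I\ge1-O(\delta)$. For (a), a product of errors of distinct types is trivial only if X, Y and Z all hit the same qubit, which has probability $n^{-2}$. For (b), an odd number of errors of one type is never trivial. Also $\|\nu\|\le2^m+O(\delta)$ in (a), and $\|\nu\|\le6+O(\delta)$ in (b).

Normalize the positive and negative parts of ν to obtain channels $\mathcal Y$ and $\mathcal N$. Then $\mathcal Y-\mathcal N=2\nu/\|\nu\|$, where $\|\nu\|\ge1$. Moreover $\mathcal N_I=0$, and
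$$\mathcal Y_I\ge2^{1-m}-O(\delta)\ \text{ in (a)},\qquad \mathcal Y_I\ge\tfrac13-O(\delta)\ \text{ in (b)}.\tag{2}$$

With $\theta=\varepsilon/(1-1/n)\le1$, the hard states are
$$\rho_{\rm yes}=(1-\theta)\psi\psi^\dagger+\theta\mathcal Y(\psi\psi^\dagger),\qquad \rho_{\rm no}=(1-\theta)\psi\psi^\dagger+\theta\mathcal N(\psi\psi^\dagger).$$
The first has infidelity at most $(1-\mathcal Y_I+2/n)\varepsilon$. Since $\mathbf E|\langle\psi|P|\psi\rangle|^2=1/(N+1)$ for P ≠ I, Markov's inequality shows that the second has infidelity at least ε, except with probability n/N.

### 2.2 Heavy outcomes

Call a unit vector *admissible* if it is a tensor product of single-qubit vectors and one vector on at most K qubits. An admissible v is *B-heavy* if $|\langle e|v\rangle|^2\ge q^{-10}$ for some e in basis B. It is *heavy* if this holds for an oracle basis, and *light* otherwise. Pauli strings preserve all these properties.

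For a B-heavy v with witness e, set $\eta_i=1-|\langle e_i|v_i\rangle|^2$ on each single-qubit factor. Then $\prod_i(1-\eta_i)\ge q^{-10}$, so
$$\sum_i\eta_i\le10\ln q\le7D.\tag{3}$$

**Lemma 2.** *Let $G(\psi)$ be the supremum of $|N\langle\psi|\sigma|\psi\rangle-1|/\|\sigma\|_2$ over $\sigma=\Lambda_B^t(vv^\dagger)$, with v admissible, B ∈ {X,Y,Z} and $0\le t\le n$. Then $\mathbf EG=O(T^2)$.*

*Proof.* The matrix $\sigma-I/N$ is traceless and has Hilbert–Schmidt norm at most $\|\sigma\|_2$. By (1), for even k the k-th moment of each ratio is therefore at most k!.

Approximating each tensor factor within $N^{-2}/n$ gives an $N^{-2}$-net of admissible vectors. Including the choices of B and t, it has size $e^{O(nT)}\le e^k$ for an even $k=O(T^2)$. The maximum ratio G′ on the net has expectation at most $(e^kk!)^{1/k}\le ek$.

Moving to the net changes σ by at most $2N^{-2}$ in trace norm. Since $\|\sigma\|_2\ge N^{-1/2}$, we have $G\le3G'+2$. ∎

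Let $\|A\|_*$ be the infimum of $\sum_i|c_i|$ over decompositions $A=\sum_ic_iv_iv_i'^\dagger$ into admissible vectors. This norm is invariant under Pauli conjugation. The case t = 0 in the definition of G gives
$$N|\langle\psi|A|\psi\rangle|\le(1+G)\|A\|_*.\tag{4}$$

**Lemma 3 (Noise in the same basis).** *If v is B-heavy, then $\|(\mathrm{id}-\mathcal S_B)(vv^\dagger)\|_*=O(T^{-4})$.*

*Proof.* Put $\mathcal L=n(\Lambda_B-\mathrm{id})$, and let z be complex with $|z|\le1$. The map $e^{z\mathcal L}$ acts on each qubit separately, multiplying its off-diagonal entries in the eigenbasis of B by $e^{-2z}$.

Let M be the image of the single-qubit factor $v_iv_i^\dagger$. Then
$$\|M\|_1^2=\|M\|_2^2+2|\det M|\le1+4\eta_i|1-e^{-4z}|\le1+216\eta_i|z|.$$
The image of the joint factor has trace norm at most $e^{2K|z|}$. Taking singular value decompositions of the factors and using (3),
$$\|e^{z\mathcal L}(vv^\dagger)\|_*\le e^{758D|z|}\le2^{1100D|z|}.$$
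Cauchy's estimate on $|z|=K/D$ now gives
$$\|\mathcal L^j(vv^\dagger)\|_*\le j!\,(D/K)^j\,2^{1100K}.$$

Expand $\Lambda_B^t=\sum_j\binom tjn^{-j}\mathcal L^j$. For $t\le nK/(2D)$, the j-th term applied to $vv^\dagger$ has norm at most $2^{1100K-j}$. The terms with j > J thus total at most $T^{-4}$. The remaining terms form a polynomial in t of degree at most J, whose value at zero is $vv^\dagger$. Apply Lemma 1. ∎

**Lemma 4 (Noise in another basis).** *In case (b), if v is B′-heavy, B ≠ B′ and $t\ge w$, then $\|\Lambda_B^t(vv^\dagger)\|_2\le T^{-4}$.*

*Proof.* Pauli channels contract the Hilbert–Schmidt norm, so take t = w. The squared norm is
$$\mathbf E|\langle v|B_{i_1}\cdots B_{i_{2w}}|v\rangle|^2,$$
where the indices are independent and uniform.

Set $x_i=4\eta_i$ on single-qubit factors and $x_i=1$ on the joint block. Then $\sum_ix_i\le29D$. Since $|\langle v_i|B|v_i\rangle|^2\le4\eta_i$, the quantity inside the expectation is at most the product of $x_i$ over indices that occur an odd number of times. For every z > 0, its expectation is therefore at most
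$$\frac{(2w)!}{n^{2w}}[y^{2w}]\prod_i(\cosh y+x_i\sinh y)\le\left(\frac{2w}{nz}\right)^{2w}e^{nz^2/2+29Dz}.$$

Choose $z=w/\sqrt{nD}$. Since $w\le D$ and D/n is small, the exponent is at most w. The bound becomes $(4eD/n)^w\le(D/n)^{w/2}\le T^{-8}$. ∎

It follows that every heavy v satisfies
$$N|\langle\psi|\nu(vv^\dagger)|\psi\rangle|=O\big((1+G)T^{-4}\big).\tag{5}$$
In case (a), apply first the factor $\mathrm{id}-\mathcal S_B$ for which v is B-heavy. The other factors have bounded norm, so Lemma 3 and (4) suffice.

In case (b), the same argument handles $\mathrm{id}-\mathcal S_B$. The term $2\mathcal D$ contributes exactly 2. By Lemma 4 and the definition of G, each of the two remaining terms contributes $-1+O(GT^{-4})$.

### 2.3 Light outcomes

Fix a test and its random seed. We may assume that its POVM elements have rank one and that it eventually measures every qubit.

For an outcome sequence o, run the test with oracle ψ and with measurement outcomes dictated by o. Let $\mathcal F_o$ be the σ-algebra generated by the query answers in this run. The queries, the decision and the overall POVM element are all $\mathcal F_o$-measurable. Invalid outcome sequences are assigned the zero element.

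Single out one copy, in state Pψ for a fixed Pauli string P. Suppose each other copy is also ψ with some fixed Pauli string applied. The probability of o has the form
$$|F_o(\psi)|^2\,|\langle v_o|P|\psi\rangle|^2,\qquad F_o(\chi)=\langle\Phi_o|\chi^{\otimes(T-1)}\rangle.$$
Here $v_o$ is admissible, and $\Phi_o$ absorbs the other Pauli strings and all POVM weights. Both vectors are $\mathcal F_o$-measurable and independent of P. For every fixed oracle,
$$\sum_ov_ov_o^\dagger\otimes\Phi_o\Phi_o^\dagger=I.\tag{6}$$

**Lemma 5.** *Let $a_o$ indicate that the test accepts and $v_o$ is light. Then*
$$\left|\sum_o\mathbf E\left[a_o|F_o(\psi)|^2\left(|\langle v_o|P|\psi\rangle|^2-\frac1N\right)\right]\right|=O(q^{-2}).$$

*Proof.* Derivatives of $F_o$ are taken in χ, with $\Phi_o$ held fixed. Let M be the derivative of $\chi\mapsto\chi^{\otimes(T-1)}$ at ψ, so that $\|M\|\le T$. We first record that
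$$\sum_o|F_o(\psi)|^2=N,\qquad\sum_o\|\nabla F_o(\psi)\|^2\le N^2T^2,\qquad\sum_o|\partial_{Pv_o}F_o(\psi)|^2\le NT^2.\tag{7}$$
The first two follow from $\sum_o\Phi_o\Phi_o^\dagger=NI$. For the third, apply the linear functional $A\otimes A'\mapsto\operatorname{tr}(MPAPM^\dagger A')$ to (6).

*Conditioning.* Fix o with $v_o$ light, and condition on $\mathcal F_o$. Let V be the span of the queried vectors and Π its projector. By unitary invariance and induction on the queries,
$$\psi=\Pi\psi+s\phi,\qquad s^2=1-\|\Pi\psi\|^2,$$
where Πψ is known and φ is uniform on the unit sphere of $V^\perp$. Write $N'=\dim V^\perp\ge N-q$.

Distinct oracle vectors have overlap at most $N^{-1/2}$. The Gram matrix of the queried vectors is thus at least I/2, and $\Pi\preceq2\sum_{e\text{ queried}}ee^\dagger$. With $x=Pv_o$, this gives
$$\|\Pi x\|^2\le2q^{-9},\qquad y:=N\|\Pi\psi\|^2\le2q(1+G).$$
Put $x'=(I-\Pi)x$, $z=\langle x'|\phi\rangle$ and $\alpha=\langle x|\Pi|\psi\rangle$. Then $\langle x|\psi\rangle=\alpha+sz$ and $N|\alpha|^2\le2q^{-9}y$.

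*A calculation on the sphere.* The function $f(\phi)=F_o(\Pi\psi+s\phi)$ is a holomorphic polynomial of degree less than T. In $L^2$ of the sphere, monomials are orthogonal and
$$\|\phi^\beta\|^2=\frac{(N'-1)!\,\beta!}{(N'-1+|\beta|)!}.$$
Multiplication by $\phi_1$ scales this squared norm by $(\beta_1+1)/(N'+|\beta|)$. Differentiation in $\phi_1$ scales it by $\beta_1(N'-1+|\beta|)$. Choosing the first coordinate along x′, we obtain
$$\frac{\|x'\|^2\|f\|^2}{N'+T}\le\|zf\|^2\le\frac{\|x'\|^2\|f\|^2}{N'}+\frac{\|\partial_{x'}f\|^2}{N'^2}.$$
We also have $\big||\alpha+sz|^2-|sz|^2\big|\le q^{-2}|z|^2+2q^2|\alpha|^2$ and $1-s^2=y/N$. Since $N\ge q^{10}$, these bounds combine to give
$$\left|\|(\alpha+sz)f\|^2-\frac{\|f\|^2}N\right|=O\!\left((q^{-2}+q^{-7}y)\frac{\|f\|^2}N+\frac{\|\partial_{x'}f\|^2}{N^2}\right).$$

*Summation.* Pointwise,
$$|\partial_{x'}f|^2\le2|\partial_xF_o(\psi)|^2+4q^{-9}\|\nabla F_o(\psi)\|^2.$$
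Multiply the preceding estimate by the $\mathcal F_o$-measurable indicator $a_o$, take expectations, and sum using (7). The total is
$$O\big(q^{-2}+q^{-6}(1+\mathbf EG)+T^2/N+q^{-9}T^2\big)=O(q^{-2}).\qquad∎$$

### 2.4 Proof of Theorem 4

Suppose each copy is either $\rho_{\rm yes}$ or $\rho_{\rm no}$, and change one copy from the first to the second. We claim that the Haar-averaged acceptance probability changes by $O(T^{-2})$.

Both states arise from Pauli channels that do not depend on ψ. We may therefore fix the errors on the other copies, as well as the seed. By Lemma 5, the contribution of light outcomes is independent of P up to $O(q^{-2})$. By (5) and the first identity in (7), the contribution of heavy outcomes changes by $O((1+\mathbf EG)T^{-4})=O(T^{-2})$. This proves the claim.

Doubling both budgets affects only the constants in the theorem. It thus suffices to consider a test using at most T/2 copies and q/2 queries. Let $p_{\rm yes}(\psi)$ and $p_{\rm no}(\psi)$ be its acceptance probabilities.

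Run this test twice and accept if both runs accept. Changing copies one at a time shows that $\mathbf Ep_{\rm yes}^2$, $\mathbf Ep_{\rm yes}p_{\rm no}$ and $\mathbf Ep_{\rm no}^2$ differ by O(1/T). Hence
$$\mathbf E(p_{\rm yes}-p_{\rm no})^2=O(1/T).$$
The test separates the hard states by 1/3 for only an O(1/T) fraction of targets. So it is $(1-\mathcal Y_I+2/n)$-robust for only an O(1/n) fraction, and (2) completes the proof. ∎

## 3 Matching tests with single-qubit measurements

### 3.1 The test

Let $d=\lfloor K/240\rfloor$ and $r=n-15d$. The test has integer parameters $R\ge1$ and $W\ge0$, and real parameters γ > 0 and λ ∈ [0,1], subject to
$$(R+W+3)\log(n+1)\le d,\qquad128\gamma\le R+1,\qquad\gamma\le\frac{dD}{12n}.\tag{8}$$

Let $p(y)=\sum_{t<d}p_ty^t$ be the Fejér polynomial, defined by
$$p(\cos^2x)=\frac{\sin^2(dx)}{d^2\sin^2x}.$$
Put $s_t=1-e^{-\gamma t/d^2}$. Set f(0) = 1, f(j) = −λ for $1\le j\le W$, and f(j) = 0 for j > W. For disjoint $A,A'\subseteq[r]$ with $|A|\le R$ and $|A'|\le W$, define
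$$c(t,A,A')=p_t\,(-s_t)^{|A|}\,f(|A'|)\,(1-s_t)^{|A'|},$$
with the convention $0^0=1$. One round uses one copy:

1. Choose an oracle basis uniformly, and relabel X, Y, Z cyclically so that it is called Z. This is a single-qubit change of coordinates.
2. Sample (t,A,A′) with probability proportional to |c|. Let $U=[r]\setminus(A\cup A')$.
3. Independently measure each qubit of U in X with probability $s_t$, and otherwise in Z. Let e be the observed product vector.
4. Measure each remaining qubit in a uniformly random Pauli basis. From the observed vectors $e_i$, form $\hat\rho=\bigotimes_{i\notin U}(3e_ie_i^\dagger-I)$.
5. Use the oracle to compute the unnormalized vector $\psi_e=(\langle e|\otimes I)X^AY^{A'}\psi$. Output $\operatorname{sgn}(c)\,\|c\|_1\,2^{|U|}\langle\psi_e|\hat\rho|\psi_e\rangle$.

The test averages $2^{51d}$ rounds and compares the result with a threshold. It draws all basis choices first, and rejects without querying if any round has more than $6\gamma n/d+52d$ choices of X in step 3.

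At most 16d qubits lie outside U. The test therefore makes at most $2^{119d+6\gamma n/d}\le q$ queries, and it uses at most T copies.

### 3.2 Proof of robustness

Write $g(x)=p(e^{-\gamma x/d^2})$. Then g(0) = 1 and $0\le g\le1$ on [0,∞).

**Lemma 6.**

*(i) $g(x)\le1/(1+\gamma y/20)$ whenever $0\le y\le\min\{x,d\}$.*

*(ii) $\sum_t|p_t|\le64^d$.*

*(iii) For integers $j\ge0$ and $a\ge1$, $\ \big|\sum_tp_t(1-s_t)^js_t^a\big|\le(64\gamma/\min\{a,d\})^a$.*

*Proof.* Use the identity $d^2\csc^2(dx)=\sum_{i<d}\csc^2(x+i\pi/d)$. Some term with i ≠ 0 has its argument within π/d of a multiple of π. Hence $p(y)\le1/(1+d^2(1-y)/\pi^2)$ on [0,1]. Since γ ≤ d and $1-e^{-z}\ge0.6z$ on [0,1], this proves (i).

Bernstein's growth inequality says that a polynomial of degree at most d, bounded by one on [−1,1], has modulus at most $\max_\pm|z\pm\sqrt{z^2-1}|^d$ at complex z. Rescaling to $[0,y]$ for $0<y\le1$ gives
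$$|p(y(1+z))|\le\big(\sqrt{|z|}+\sqrt{1+|z|}\big)^{2d}\le e^{2d\sqrt{|z|}}.\tag{9}$$
In particular $|p|\le17^d$ on the unit circle, which proves (ii).

Up to sign, the sum in (iii) is the a-th forward difference of g at j. It is thus bounded by $\sup_{x\ge0}|g^{(a)}(x)|$. If a ≤ d, then (9) bounds g by $17^a$ on the complex disk of radius $a^2/\gamma$ about any x ≥ 0. Cauchy's estimate gives $|g^{(a)}(x)|\le(17\gamma/a)^a$. If a > d, use (ii) and $s_t\le\gamma/d$. ∎

Let $n_X,n_Y,n_Z$ count the letters of a Pauli string P, and let |P| be their sum. Put
$$\beta=\left(\frac{128\gamma}{R+1}\right)^{R+1}\le1.$$

**Lemma 7.** *A round has mean $\sum_Ph(P)\langle\psi|P\rho P|\psi\rangle$, summed over Pauli strings on [r], where $h=\frac1m\sum_Bh_B$ and $\sum_P|h(P)|\le2^{-8d}N$. Here*
$$h_Z(P)=f(n_Y)\,g(|P|)\ \text{ if }n_X=0,\qquad|h_Z(P)|\le\beta\ \text{ otherwise},$$
*and $h_X,h_Y$ are its cyclic relabelings.*

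*Proof.* Fix the choices in steps 1 and 2 and the bases in step 3. The shadow $\hat\rho$ is an unbiased estimator of the leftover state [HKP20]. Dephasing in the measured basis equals averaging over the group generated by the measured single-qubit Paulis. Hence
$$2^{|U|}\sum_eee^\dagger\otimes\psi_e\psi_e^\dagger=\sum_PP\psi\psi^\dagger P,$$
where P ranges over the $2^{|U|}$ products of $X^AY^{A'}$ with elements of that group.

A given P can occur only if its Y-positions are exactly A′ and its X-positions contain A. It then occurs with probability $(1-s_t)^{n_Z}s_t^{n_X-|A|}$. Summing against c gives
$$h_Z(P)=f(n_Y)\left(\sum_{i=0}^R(-1)^i\binom{n_X}i\right)\sum_tp_t(1-s_t)^{n_Y+n_Z}s_t^{n_X}.$$
The middle factor equals one for $n_X=0$, vanishes for $1\le n_X\le R$, and has modulus at most $2^{n_X}$ otherwise. Lemma 6(iii) gives the stated bound.

Finally, $\|c\|_1\le64^d(n+1)^{R+W}\le2^{7d}$, so $\sum_P|h(P)|\le2^{7d+r}=2^{-8d}N$. ∎

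The next lemma lets us treat the vectors Pψ as orthogonal.

**Lemma 8.** *Fix a function h from Pauli strings to [−1,1] with h(I) = 1 and $\sum_P|h(P)|\le\kappa N$. Suppose $-h_-\le h(P)\le h_+$ for P ≠ I, where $h_\pm\ge0$, and suppose $\xi:=4n\sqrt\kappa\le1$. With probability at least $1-2^{-n}$ over ψ, every ρ, of infidelity ι, satisfies*
$$(1-h_+)\iota-5\xi\le1-\sum_Ph(P)\langle\psi|P\rho P|\psi\rangle\le(1+h_-)\iota+5\xi.$$

*Proof.* Let Γ be the Hermitian matrix with zero diagonal and off-diagonal entries $\sqrt{|h(P)h(Q)|}\,\langle\psi|PQ|\psi\rangle$. For k = 2n, expand $\mathbf E\operatorname{tr}\Gamma^k$ by (1), with $A_i=P_iP_{i+1}$ and cyclic indices. Permutations with a fixed point contribute zero.

Consider a permutation with $b\le k/2$ cycles. Form the connected multigraph whose vertices are these cycles and whose i-th edge, labeled $P_i$, joins the cycles containing i − 1 and i. View the labels in $\mathbb F_2^{2n}$. The product of traces vanishes unless the labels sum to zero at every vertex, and then has modulus $N^b$.

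These constraints determine the labels of a spanning tree from the other k − b + 1 labels. The permutation therefore contributes at most $N^{b-k}(\kappa N)^{k-b+1}\le N\kappa^{k/2}$. Thus $\mathbf E\operatorname{tr}\Gamma^k\le k!N\kappa^{k/2}$, and Markov's inequality gives $\|\Gamma\|\le\xi$ except with probability $2^{-n}$.

Let $V_\pm$ have columns $\sqrt{|h(P)|}\,P\psi$ for those P ≠ I with $\pm h(P)>0$. We may assume $h_\pm\le1$. The bound on Γ gives $\|V_\pm\|^2\le h_\pm+\xi$ and $\|V_\pm^\dagger\psi\|\le\xi$. A unit vector φ of infidelity ι then satisfies
$$\|V_\pm^\dagger\phi\|^2\le\big(\xi+\sqrt{(h_\pm+\xi)\iota}\big)^2\le h_\pm\iota+5\xi.$$
Since $\sum_Ph(P)P\psi\psi^\dagger P=\psi\psi^\dagger+V_+V_+^\dagger-V_-V_-^\dagger$, the claim holds for pure states. It extends to mixed states by linearity. ∎

**Sampling error.** For a fixed unit vector e,
$$\Pr\big[N|\langle e|\psi\rangle|^2>10n\big]=(1-10n/N)^{N-1}\le e^{-5n}.$$
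So, except with probability $2^{-n}$, all $6^n$ Pauli product eigenvectors satisfy $N|\langle e|\psi\rangle|^2\le10n$. Then $2^{|U|}\|\psi_e\|^2\le10n\le2^d$. Since $\|\hat\rho\|\le2^{16d}$, every output has modulus at most $2^{24d}$. By Chebyshev's inequality, the average is within $2^{-d}$ of its mean except with probability $2^{-d}$.

The number of X choices in step 3 is binomial with mean at most γn/d. A binomial variable exceeds any x at least six times its mean with probability at most $2^{-x}$. Early rejection thus has probability at most $2^{-d}$.

Apply Lemma 8 with $\kappa=2^{-8d}$. By (8), the sampling error and 5ξ total at most $2n^{-4}$. Since ε ≥ 1/n, a suitable threshold achieves robustness
$$\frac{1-h_+}{1+h_-}-5n^{-3}\tag{10}$$
for all but an $O(2^{-n})$ fraction of targets. It remains to choose parameters.

*Proof of Theorem 1.* Take R = 1, W = 0 and $\gamma=\min\{dD/(12n),10^{-7}\}$, so that $\beta=4096\gamma^2$. Up to an error β, the function $h_B$ equals g(|P|) on strings in $\{I,B\}^r$ and zero elsewhere. A nontrivial string lies in at most one of these sets. We may therefore take
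$$h_+=\frac1{m(1+\gamma/20)}+\beta,\qquad h_-=\beta.$$
Then (10) is $1-1/m+\Omega(\gamma)$, matching Theorem 4(a). ∎

*Proof of Theorem 2.* Take
$$R=1,\qquad W=\left\lfloor\frac d{\log(n+1)}\right\rfloor-4,\qquad\gamma=\min\left\{\frac{dD}{12n},\frac1{\sqrt W}\right\},\qquad\lambda=\frac{\gamma W}{20+\gamma W}.$$
Because $T\ge n^C$, the parameter W exceeds a large constant, and (8) holds. Lemma 6(i) gives $g(x)\le1-\lambda$ for x ≥ W. Up to an error β, Lemma 7 gives three cases for P ≠ I.

- If P contains one error type, then $h(P)=g(|P|)\big(1+f(|P|)\big)/3\in[0,(1-\lambda)/3]$.
- If it contains two types, then $h(P)\in[-\lambda/3,0]$.
- If it contains all three, then h(P) = 0.

Take $h_+=(1-\lambda)/3+\beta$ and $h_-=\lambda/3+\beta$. By (10),
$$\tau_3\ge\frac{2+\lambda}{3+\lambda}-2\beta-5n^{-3}\ge\frac23+\frac\lambda{12}-2\beta-5n^{-3}.$$
Here $\gamma W=\min\{\Theta(u),\sqrt W\}$, so $\lambda=\Theta(\min\{1,u\})$. Also $\beta=4096\gamma^2=O(\lambda/W)$. Thus $\tau_3\ge2/3+\Omega(\min\{1,u\})$. This matches Theorem 4(b), because $\log(n/D)\ge0.01\log n$.

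The same inequality gives $\tau_3\ge3/4-O(1/u)-O(W^{-1/2})$. If u ≥ 1, then $D\le n^{0.99}$ forces $K\ge n^{0.005}$, so the last term is o(1). If u < 1, the claimed bound is trivial. The upper bound near 3/4 is Theorem 4(a). ∎

*Proof of Theorem 3.* Assume ζ < 1. Take m = 1, W = 0, γ = 60/ζ and $R=\lceil256\gamma\rceil$. For large $C_\zeta$, the hypotheses imply (8). We have $\beta\le2^{-R}\le\zeta/10$, and may take $h_+=\zeta/3+\beta$ and $h_-=\beta$. Then (10) is at least 1 − ζ. ∎
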